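\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{hypothesis}[theorem]{Hypothesis}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\SETH}{\mathsf{SETH}}
\newcommand{\OV}{\mathsf{OV}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Fine-Grained Threshold for\\ Attention Gradient Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training a large language model requires gradients of attention layers. For $n$ tokens in dimension $O(\log n)$, Alman and Song showed that the time needed to approximate the gradient of the attention loss jumps from almost linear to, assuming $\SETH$, almost quadratic as the entry bound $B$ passes $\sqrt{\log n}$. We give a short proof of both halves of this result from one covariance identity, without invoking any earlier theorem about attention. The lower bound is an unconditional reduction from Orthogonal Vectors that makes one call and reads one entry of the gradient. It holds already for $B=\Theta(\sqrt{\log n})$ and additive error $1$.
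\end{abstract}

\section{Introduction}

Each training step of a large language model (LLM) has a forward pass, which evaluates attention, and a backward pass, which differentiates it. Done directly, both passes compare all pairs of the $n$ input tokens. Whether this can be avoided depends on the magnitude $B$ of the query and key entries. Alman and Song located a threshold at $B\approx\sqrt{\log n}$, first for the forward pass \cite{as23} and then for the backward pass \cite{as24}. Below it, $n^{1+o(1)}$ time suffices. Above it, a truly subquadratic algorithm would contradict the Strong Exponential Time Hypothesis ($\SETH$).

Their proof for the backward pass is built on top of their results for the forward pass. The algorithm derives the gradient with Kronecker products, and then carries a low-rank approximation through five intermediate matrices. The lower bound starts from specially structured hard instances of the forward problem, bounds two derivatives of the loss along a path, and integrates polylogarithmically many gradients numerically.

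We show that these steps can be dropped. Each entry of the gradient is a weighted sum of covariances between a key coordinate and a value coordinate, and both halves of the result follow from this.
\begin{itemize}
\item A covariance is made of three averages. When $B$ is small, the Taylor series of $\exp$ computes such averages quickly.
\item If the key coordinate and the value coordinate are the same indicator, then the covariance is a variance. Nothing can cancel, and one entry of the gradient reveals whether some query is orthogonal to some key.
\end{itemize}
We import two standard facts: the reduction from $k$-$\mathsf{SAT}$ to Orthogonal Vectors ($\OV$), and the existence of good codes with a multiplication property. The original proof also rests on both, through \cite{as23} and \cite{r18}. Everything else is proved here, including what we need of those two papers.

\subsection{Problem Definition}

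We study the problem of \cite[Definitions 1.2 and 1.4]{as24}.

\begin{definition}[Attention loss]\label{def:loss}
For $A_1,A_2,A_3,E\in\R^{n\times d}$ and $X,Y\in\R^{d\times d}$, let
\begin{align*}
M:=\exp(A_1XA_2^\top/d),\qquad L(X):=\tfrac12\,\|\diag(M{\bf 1}_n)^{-1}MA_3Y-E\|_F^2,
\end{align*}
where $\exp$ acts on each entry separately.
\end{definition}

\begin{definition}[$\mathsf{AAttLGC}(n,d,B,\epsilon)$]\label{def:problem}
The input consists of $A_1,A_2,A_3,E,X,Y$, with $O(\log n)$-bit entries, such that $\|A_1X\|_\infty\le B$ and $\|A_2\|_\infty\le B$. The task is to estimate every entry $\partial L/\partial X_{a,b}$ of the gradient to within additive error $\epsilon$.
\end{definition}

\subsection{Main Results}

The two statements below are Theorems 1.5 and 1.6 of \cite{as24}. Our formal versions imply the formal versions given there, Theorems 5.5 and D.6.

\begin{theorem}[Lower bound, informal version of Theorem~\ref{thm:lb}]\label{thm:lb:informal}
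Under $\SETH$, the problem $\mathsf{AAttLGC}$ with $d=O(\log n)$ and $B=\omega(\sqrt{\log n})$ cannot be solved in $O(n^{2-\delta})$ time for any $\delta>0$.
\end{theorem}

\begin{theorem}[Upper bound, informal version of Theorem~\ref{thm:ub}]\label{thm:ub:informal}
The problem $\mathsf{AAttLGC}$ with $d=O(\log n)$, $B=o(\sqrt{\log n})$ and $\epsilon=1/\poly(n)$ can be solved in $n^{1+o(1)}$ time.
\end{theorem}

The algorithm is a shorter arrangement of known ideas, which we credit in Section~\ref{sec:related}. The new step is in the lower bound. We mark some of the keys, and arrange that a query which gives them total attention $p$ contributes a multiple of $p^2(1-p)$ to a fixed gradient entry. A reduction for the forward pass would drive $p$ toward $0$ or $1$ according to the answer, but $p^2(1-p)$ vanishes at both ends. We therefore give every marked key an \emph{unmarked twin} with the same scores. This keeps $p$ below $1/2$, so the two answers stay apart.

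\paragraph{Roadmap.}
Section~\ref{sec:related} describes the work we build on. Section~\ref{sec:preli} states the two imported facts and derives the covariance identity. Section~\ref{sec:ub} proves the upper bound, Section~\ref{sec:lb} proves the lower bound, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

\paragraph{Fine-grained Complexity}
Lower bounds for the forward pass appear in \cite{kwh23,as23,ghs+25}. The closest to our construction is that of Haverbeck, Amo Alonso, Posada-Moreno, Trimpe and Pavone \cite{hap+26}. They strengthen \cite{as23} to constant error by making the real keys compete with dummy keys, and by using the values to measure the attention paid to the real ones. The zero key and the indicator values in Lemma~\ref{lem:gadget} play the same roles. What we add is the twin keys, and the two extra coordinates that expose a variance in the gradient.

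Both \cite{as23} and \cite{hap+26} start from Rubinstein's hardness theorem for approximate closest pair \cite{r18}, which builds on \cite{aw09,arw17}. Lemma~\ref{lem:gap} is his argument, written without communication protocols. We use indicator vectors so that one fixed field suffices. We also stop at inner products, which avoids a search over distance thresholds.

In October 2026, OpenAI \cite{o26} and Anthropic independently announced refutations of $\SETH$; see the account in \cite{c26}. These would make any statement conditional on $\SETH$ vacuously true, and we make no use of them. Theorem~\ref{thm:lb} is an unconditional reduction that preserves the exponent of the running time, so it transfers whatever hardness $\OV$ has in logarithmic dimension.

\paragraph{Fast Attention Computation}
Evaluating exponential kernel sums by truncated series goes back at least to the fast Gauss transform \cite{gs91}. Lemma~\ref{lem:means} is the forward algorithm of \cite{as23}, with the Taylor polynomial in place of the optimal polynomials of Aggarwal and Alman \cite{aa22}.

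\paragraph{Transformer Training}
Gupta, Huang, Saha, Xu and Ye \cite{ghs+25} showed that the gradient can be computed with $O(d)$ forward calls, by rearranging the closed form derived in \cite{as24}. Our algorithm follows the same principle. We reach it directly from the classical fact that the derivative of a mean in an exponential family is a covariance.

\section{Preliminary}\label{sec:preli}

Section~\ref{sec:notation} fixes notation. Sections~\ref{sec:complexity} and~\ref{sec:codes} state the imported facts, which only the lower bound needs. Section~\ref{sec:identity} computes the gradient.

\subsection{Notation}\label{sec:notation}

Let $[n]:=\{1,\dots,n\}$. We write $\circ$ for the entry-wise product, $\|\cdot\|_\infty$ for the largest absolute value of an entry, ${\bf 1}_n$ for the all-ones vector, and $\mathbb{I}[\cdot]$ for the $0/1$ indicator of a condition. Logarithms are natural. An $O(\log n)$-bit number is a binary fixed-point number, so its magnitude is at most $\poly(n)$. Input sizes are assumed to be sufficiently large.

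\subsection{Backgrounds on Complexity}\label{sec:complexity}

\begin{hypothesis}[$\SETH$, \cite{ip01}]
There is no $\delta>0$ such that, for every $k$, the $k$-$\mathsf{SAT}$ problem on $n$ variables has a randomized $O(2^{(1-\delta)n})$ time algorithm.
\end{hypothesis}

\begin{definition}[$\OV(N,c)$]
Given two lists of $N$ vectors in $\{0,1\}^m$, where $m=\lceil c\log N\rceil$, decide whether $\langle x,y\rangle=0$ for some $x$ in the first list and $y$ in the second.
\end{definition}

\begin{fact}[\cite{w05,ipz01}]\label{fac:ov}
Under $\SETH$, for every $\delta>0$ there is a constant $c$ such that $\OV(N,c)$ has no randomized $O(N^{2-\delta})$ time algorithm.
\end{fact}

\subsection{Backgrounds on Codes}\label{sec:codes}

Algebraic geometry codes have the following properties.

\begin{fact}[\cite{sak+01}; see {\cite[Theorem 2.4]{r18}}]\label{fac:codes}
There are a finite field $\F$ and a constant $R$ such that, for every $k\ge1$, there are linear codes $\cC,\cC'\subseteq\F^{k'}$ with $k\le k'\le Rk$ that satisfy the following.
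\begin{itemize}
\item Every string in $\F^k$ is the prefix of a word of $\cC$, which can be found in $\poly(k)$ time.
\item If $f,g\in\cC$, then $f\circ g\in\cC'$.
\item Distinct words of $\cC'$ differ in at least $k'/10$ positions, and membership in $\cC'$ can be tested in $\poly(k)$ time.
\end{itemize}
\end{fact}

\subsection{The Gradient as a Sum of Covariances}\label{sec:identity}

Let $K_b\in\R^n$ be the $b$-th column of $A_2$, and let $V_\ell\in\R^n$ be the $\ell$-th column of $A_3Y$. The mean of $z\in\R^n$ under the attention distribution of the $i$-th query is
\begin{align*}
\mu_i(z):=\frac{\sum_{j=1}^n M_{i,j}z_j}{\sum_{j=1}^n M_{i,j}}.
\end{align*}

\begin{lemma}\label{lem:identity}
For all $a,b\in[d]$,
\begin{align}\label{eq:identity}
\frac{\partial L}{\partial X_{a,b}}
=\frac1d\sum_{i=1}^n\sum_{\ell=1}^d (A_1)_{i,a}\,\big(\mu_i(V_\ell)-E_{i,\ell}\big)\,\big(\mu_i(K_b\circ V_\ell)-\mu_i(K_b)\,\mu_i(V_\ell)\big).
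\end{align}
\end{lemma}

\begin{proof}
We have $\partial M_{i,j}/\partial X_{a,b}=(A_1)_{i,a}(K_b)_jM_{i,j}/d$. For a fixed vector $z$, the quotient rule therefore gives
\begin{align*}
\frac{\partial\mu_i(z)}{\partial X_{a,b}}=\frac{(A_1)_{i,a}}{d}\big(\mu_i(K_b\circ z)-\mu_i(K_b)\,\mu_i(z)\big).
\end{align*}
Now apply the chain rule to $L=\frac12\sum_{i,\ell}(\mu_i(V_\ell)-E_{i,\ell})^2$.
\end{proof}

\section{General Upper Bound}\label{sec:ub}

By Lemma~\ref{lem:identity}, all we have to compute is means.

\begin{lemma}\label{lem:means}
Let $d=O(\log n)$, $B=o(\sqrt{\log n})$ and $\xi=1/\poly(n)$. Given an input as in Definition~\ref{def:problem} and a vector $z\in\R^n$ with $O(\log n)$-bit entries, we can compute $\mu_1(z),\dots,\mu_n(z)$ to within additive error $\xi$ in $n^{1+o(1)}$ time.
\end{lemma}

\begin{proof}
We may assume $B\ge1$. Fix a constant $c\ge1$ with $4n^{-c}\|z\|_\infty\le\xi/2$, and set
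\begin{align*}
\tau:=\frac{\log n}{B^2}=\omega(1),\qquad g:=\Big\lceil\frac{(c+2)\log n}{\log\tau}\Big\rceil=o(\log n).
\end{align*}
For $|s|\le B^2$, we have
\begin{align*}
\Big|e^s-\sum_{r=0}^g\frac{s^r}{r!}\Big|
\le\tau^{-g}\sum_{r>g}\frac{(\tau|s|)^r}{r!}
\le n^{-c-2}\cdot n
\le n^{-c}e^s,
\end{align*}
where the first step uses $\tau\ge1$, the second step uses the choice of $g$ and $\tau|s|\le\log n$, and the last step uses $e^s\ge1/n$.

Let $x_i$ and $y_j$ be the rows of $A_1X/d$ and $A_2$. Then $M_{i,j}=e^{\langle x_i,y_j\rangle}$ and $|\langle x_i,y_j\rangle|\le B^2$. Hence the number
\begin{align*}
\widetilde M_{i,j}:=\sum_{r=0}^g\frac{\langle x_i,y_j\rangle^r}{r!}=\sum_{|\nu|\le g}\frac{x_i^\nu\,y_j^\nu}{\nu!}
\end{align*}
is within a factor $1\pm n^{-c}$ of $M_{i,j}$. The second sum comes from the multinomial theorem and runs over multi-indices $\nu\in\mathbb{Z}_{\ge0}^d$. Writing $g=\theta\log n$ with $\theta=o(1)$, its number of terms is
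\begin{align*}
\binom{d+g}{g}\le\Big(\frac{e(d+g)}{g}\Big)^g=n^{O(\theta\log(1/\theta))}=n^{o(1)}.
\end{align*}
We can thus compute $\widetilde Mz$ in $n^{1+o(1)}$ time, by first computing $\sum_j y_j^\nu z_j$ once for each $\nu$. The same holds for $\widetilde M{\bf 1}_n$. The arithmetic is exact on $O(\log^2n)$-bit integers, since all terms have a common denominator $g!\,d^g\,2^{O(g\log n)}$.

We output $(\widetilde Mz)_i/(\widetilde M{\bf 1}_n)_i$, rounded to $O(\log n)$ bits with error at most $\xi/2$. This quotient is an average of $z$ whose weights are within a factor $1\pm4n^{-c}$ of those of $\mu_i$. It therefore differs from $\mu_i(z)$ by at most $4n^{-c}\|z\|_\infty\le\xi/2$.
\end{proof}

\begin{theorem}[Formal version of Theorem~\ref{thm:ub:informal}]\label{thm:ub}
Let $d=O(\log n)$ and $B=o(\sqrt{\log n})$. For every constant $c>0$, there is a deterministic $n^{1+o(1)}$ time algorithm for $\mathsf{AAttLGC}(n,d,B,n^{-c})$.
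\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:means} with error $\xi\le1$ to the $d^2+2d$ vectors $K_b$, $V_\ell$ and $K_b\circ V_\ell$, and substitute the results into Eq.~\eqref{eq:identity}. This takes $n^{1+o(1)}$ time.

Each summand in Eq.~\eqref{eq:identity} is the same degree-four polynomial in five numbers, all bounded in magnitude by some $H$ with $1\le H\le\poly(n)$. Moving these numbers by at most $\xi$ moves the summand by $O(H^3\xi)$. Each gradient entry thus has error $O(nH^3\xi)$, which is at most $n^{-c}$ for a suitable $\xi=1/\poly(n)$.
\end{proof}

\section{General Lower Bound}\label{sec:lb}

We first show that one gradient entry detects an orthogonal pair.

\begin{lemma}\label{lem:gadget}
Let $u_1,\dots,u_N,w_1,\dots,w_{N'}\in\{0,1\}^h$ with $N\le N'$, and let $B$ be a positive integer. Put $n:=2N'+1$ and $d:=h+2$. In $O(nd)$ steps we can construct $A_1,A_2\in\{0,\pm B\}^{n\times d}$ and $A_3\in\{0,1\}^{n\times d}$ such that, at $X=Y=I$ and $E=0$, the entry $G:=\partial L/\partial X_{d-1,d}$ satisfies the following.
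\begin{itemize}
\item {\bf Part 1.} If $\langle u_i,w_j\rangle=0$ for some $i,j$, then $G\ge B^2/(18d)$.
\item {\bf Part 2.} If $\langle u_i,w_j\rangle\ge 2d(\log n)/B^2$ for all $i,j$, then $G\le B^2/(nd)$.
\end{itemize}
\end{lemma}

\begin{proof}
The first $N$ rows of $A_1$ are the queries $B\cdot(u_i,1,0)$, and its other rows are zero. The rows of $A_2$ are one zero key and, for each $j\in[N']$, the two keys
\begin{align*}
\underbrace{B\cdot(-w_j,0,1)}_{\text{marked}}\qquad\text{and}\qquad\underbrace{B\cdot(-w_j,0,0)}_{\text{its twin}}.
\end{align*}
Let $s\in\{0,1\}^n$ be the indicator vector of the marked keys. The last column of $A_3$ is $s$, and its other columns are zero.

In row $i\le N$ of $M$, the zero key has weight $1$, and both keys made from $w_j$ have weight $\exp(-B^2\langle u_i,w_j\rangle/d)$. Hence
\begin{align*}
p_i:=\mu_i(s)=\frac{Z_i}{2Z_i+1},\qquad\text{where}\quad Z_i:=\sum_{j=1}^{N'}\exp(-B^2\langle u_i,w_j\rangle/d).
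\end{align*}
Take $(a,b)=(d-1,d)$ in Eq.~\eqref{eq:identity}. Only the terms with $i\le N$ and $\ell=d$ survive. Since $K_d=Bs$, $V_d=s$ and $s\circ s=s$, we get
\begin{align*}
G=\frac{B^2}{d}\sum_{i=1}^Np_i^2(1-p_i).
\end{align*}

{\bf Proof of Part 1.} Some $i$ has $Z_i\ge1$, and so $1/3\le p_i<1/2$. Its term in the sum is at least $1/18$, and no term is negative.

{\bf Proof of Part 2.} Every $i$ has $p_i\le Z_i\le N'/n^2\le1/n$, so the sum is at most $N/n^2\le1/n$.
\end{proof}

Nonzero inner products are at least $1$, so Lemma~\ref{lem:gadget} applied directly to $\OV$ already gives hardness at $B=\Theta(\log n)$. To reach $B=\Theta(\sqrt{\log n})$, we make the inner products of a no-instance proportional to the dimension, following \cite{r18}.

\begin{lemma}\label{lem:gap}
For all constants $c,\eta>0$, there is a constant $\gamma>0$ for which the following holds. In $N^{1+\eta+o(1)}$ time, an instance of $\OV(N,c)$ can be turned into vectors $u_1,\dots,u_N,w_1,\dots,w_{N'}\in\{0,1\}^h$, with $N\le N'\le N^{1+\eta}$ and $2\le h=O(\log N)$, such that:
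\begin{itemize}
\item If the instance has an orthogonal pair, then $\langle u_i,w_j\rangle=0$ for some $i,j$.
\item Otherwise, $\langle u_i,w_j\rangle\ge\gamma h$ for all $i,j$.
\end{itemize}
\end{lemma}

\begin{proof}
Cut each input vector $x\in\{0,1\}^m$ into $k:=\lceil m/t\rceil$ blocks $x^{(1)},\dots,x^{(k)}$ of $t$ bits, padding with zeros. Here $t$ is a constant large enough that $|\F|^{Rk}\le N^\eta$. Take the codes of Fact~\ref{fac:codes}, and let $\cC_0$ be the set of words of $\cC'$ that begin with $k$ zeros. Then $1\le|\cC_0|\le|\F|^{k'}\le N^\eta$, and we can list $\cC_0$ by testing every word of $\F^{k'}$.

For $x$ in the first list, $y$ in the second list and $\sigma\in\{0,1\}^t$, compute words $f_\sigma(x),g_\sigma(y)\in\cC$ with
\begin{align*}
f_\sigma(x)_r=\mathbb{I}[x^{(r)}=\sigma],\qquad g_\sigma(y)_r=\mathbb{I}[\langle\sigma,y^{(r)}\rangle\ne0]\qquad\text{for all }r\in[k].
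\end{align*}
Inner products of $0/1$ vectors are always taken over the integers. The word
\begin{align*}
\phi(x,y):=\sum_\sigma f_\sigma(x)\circ g_\sigma(y)
\end{align*}
lies in $\cC'$. At a position $r\le k$ only $\sigma=x^{(r)}$ contributes, so $\phi(x,y)_r=\mathbb{I}[\langle x^{(r)},y^{(r)}\rangle\ne0]$. Thus $\langle x,y\rangle=0$ if and only if $\phi(x,y)\in\cC_0$.

We output a vector $u(x)$ for each $x$, and a vector $w(y,z)$ for each $y$ and each $z\in\cC_0$. Their $h:=k'|\F|^{2^t}$ coordinates are indexed by a position $r\in[k']$ and a tuple $\beta=(\beta_\sigma)_\sigma\in\F^{2^t}$:
\begin{align*}
u(x)_{r,\beta}:=\mathbb{I}\big[\beta_\sigma=f_\sigma(x)_r\text{ for all }\sigma\big],\qquad
w(y,z)_{r,\beta}:=\mathbb{I}\Big[\sum_\sigma\beta_\sigma\,g_\sigma(y)_r\ne z_r\Big].
\end{align*}
Each vector takes $\poly(\log N)$ time to write down. For each $r$, exactly one $\beta$ has $u(x)_{r,\beta}=1$, and so
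\begin{align*}
\langle u(x),w(y,z)\rangle=|\{r\in[k']:\phi(x,y)_r\ne z_r\}|.
\end{align*}
If $\langle x,y\rangle=0$, this is zero for $z=\phi(x,y)\in\cC_0$. If not, then $\phi(x,y)$ and $z$ are distinct words of $\cC'$ for every $z\in\cC_0$. The count is then at least $k'/10=\gamma h$, where $\gamma:=|\F|^{-2^t}/10$.
\end{proof}

It remains to choose $B$.

\begin{theorem}[Formal version of Theorem~\ref{thm:lb:informal}]\label{thm:lb}
For a constant $C$, let $\mathsf{P}_C$ be the problem of estimating $\partial L/\partial X_{d-1,d}$ to within additive error $1$ on inputs where
\begin{itemize}
\item $d\le C\log n$, $X=Y=I$ and $E=0$,
\item $A_1,A_2$ have integer entries of magnitude at most $C\sqrt{\log n}$, and $A_3\in\{0,1\}^{n\times d}$.
\end{itemize}
Let $\alpha\ge1$. If $\mathsf{P}_C$ can be solved in $O(n^\alpha)$ time for every $C$, then $\OV(N,c)$ can be solved in $O(N^{\alpha'})$ time for every $c$ and every $\alpha'>\alpha$. This holds for deterministic and for randomized algorithms.

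In particular, under $\SETH$, for every $\delta>0$ there is a $C$ such that $\mathsf{P}_C$ cannot be solved in $O(n^{2-\delta})$ time.
\end{theorem}

\begin{proof}
Pick $\eta>0$ with $(1+\eta)\alpha<\alpha'$. Given an instance of $\OV(N,c)$, apply Lemma~\ref{lem:gap}, and then apply Lemma~\ref{lem:gadget} with
\begin{align*}
B:=\Big\lceil\sqrt{100d+(4/\gamma)\log n}\,\Big\rceil.
\end{align*}
We have $N\le n\le3N^{1+\eta}$, so $d=O(\log n)$ and $B=O(\sqrt{\log n})$. The result is an instance of $\mathsf{P}_C$, for a $C$ that depends only on $c$ and $\eta$.

If there is an orthogonal pair, then $G\ge B^2/(18d)$. Otherwise all $i,j$ satisfy
\begin{align*}
\langle u_i,w_j\rangle\ge\gamma h\ge\gamma d/2\ge2d(\log n)/B^2,
\end{align*}
where the first step is Lemma~\ref{lem:gap}, the second step uses $d=h+2\le2h$, and the last step uses the choice of $B$. In this case $G\le B^2/(36d)$ once $n\ge36$. The two bounds on $G$ differ by $B^2/(36d)>2$, so one estimate with error at most $1$ decides the instance. The total time is $N^{(1+\eta)\alpha+o(1)}=O(N^{\alpha'})$.

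For the last claim we may assume $\delta\le1$. Take $\alpha=2-\delta$ and $\alpha'=2-\delta/2$, and apply Fact~\ref{fac:ov}.
\end{proof}

\begin{remark}
Theorem 5.5 of \cite{as24} asserts hardness for entries of size $O(\kappa(n)\sqrt{\log n})$ with $\kappa(n)=\omega(1)$, for $Y=I$ and $X=\lambda I$ with $\lambda\in[0,1]$, for a zero target matrix (written ``$B=0$'' there), and for error $O(1/\log^4n)$. An algorithm for that problem solves every $\mathsf{P}_C$ for large $n$, with $\lambda=1$, so Theorem~\ref{thm:lb} implies it. The constant in $d=O(\log n)$ depends on $\delta$, as it does in the forward lower bound of \cite{as23} on which that theorem relies.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Both sides of the threshold at $B\approx\sqrt{\log n}$ can be read from Eq.~\eqref{eq:identity}. When $B^2=o(\log n)$, the means in it are captured by $n^{o(1)}$ monomials. When $B^2$ is a large multiple of $\log n$, a single orthogonal pair can raise a variance in it from nearly zero to a constant. The only non-elementary ingredient in the reduction from $\OV$ is the family of codes in Fact~\ref{fac:codes}, whose sole purpose is to lower the entry bound from $\Theta(\log n)$ to $\Theta(\sqrt{\log n})$.

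\end{document}
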